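\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Ep}{^{\ep}}
\newcommand{\xep}{\xi^{\ep}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cb}{\overline{c}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Wardrop equilibria on dense networks: a short proof of the
continuous limit, and when it holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hatchi stated a $\Gamma$-convergence theorem for the dual Wardrop problem on
general dense networks in $\RR^d$. As printed, the statement is false: the
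hexagonal network is a counterexample. Among networks that are regular up to
the boundary, we determine exactly those for which it holds, and we give a
short, self-contained proof. The proof describes travel times by potentials
and approximates a metric by the maximum of finitely many gradients. The same
argument gives the correct limit for the hexagonal network.
\end{abstract}

\section{Introduction}

Traffic on a congested network is in Wardrop equilibrium \cite{W} when every
traveler takes a fastest route. Beckmann, McGuire and Winsten \cite{BMW} showed
that equilibria solve a convex program. Its dual has one unknown per arc, the
travel time, and contains a shortest path term. Carlier, Jimenez and
Santambrogio \cite{CJS} built a continuous model of congestion, and Baillon and
Carlier \cite{BC} obtained an anisotropic version of it as the $\Gamma$-limit
of the dual problems on fine square grids. Hatchi \cite[Theorem 3.1]{H}
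extended their statement and their method to general networks in $\RR^d$.

Our aim is a simpler proof of Hatchi's theorem. We must say at once that the
printed statement cannot be proved, because it is false. The proof in \cite{H}
uses three properties that do not follow from its assumptions.
\begin{enumerate}
\item Difference quotients along each family of arcs should converge weakly to
the corresponding directional derivative \cite[proof of Lemma 4.4]{H}. This
fails for the hexagonal network, one of the three examples of \cite{H}, and so
does the theorem. We replace it by a condition that we call \emph{balance}. It
can be checked by counting arcs at each node, and we prove that it is
\emph{necessary} if the theorem is to hold for all demands.
\item The network should be regular up to $\partial\Omega$
\cite[proof of Lemma 4.2]{H}.
\item When $d\ge3$, the weight $|e|^{d/2}$ of an arc $e$ should be
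interchangeable with $\ep^{d/2-1}|e|$ \cite[Section 4.2]{H}.
\end{enumerate}
Examples show that the last two properties cannot be omitted either. With these
corrections we prove the theorem in every dimension, for variable directions,
and for all the congestion laws and demands allowed in \cite{H}. Several
hypotheses of \cite{H} become unnecessary: the H\"older continuity of the
directions, the differentiability of the densities, the bound on optimal
conical decompositions, and the subdivision of cells into simplices.

The simplification has two sources. First, we approximate potentials and then
raise the metric until it dominates their gradients (Lemma \ref{approx}). This
one step identifies the limit cost and gives the recovery sequence. It replaces
the commutator estimate of \cite[Lemma 4.3]{H} and the comparison of discrete
paths with curves. Second, a standard partition of unity gives the compactness
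of discrete potentials and the Sobolev regularity of their limits together
(Lemma \ref{compact}). It replaces the simplicial interpolation and the
separate regularity argument of \cite[Section 4.1]{H}.

Several ingredients are borrowed. Treating a limit of discrete distances as a
subsolution of a Hamilton--Jacobi inequality is the strategy of \cite{BC,H}.
The relaxed cost and its H\"older estimate come from \cite[Section 3.2]{CJS},
where Lemma 3.5 already takes a maximum of finitely many metrics. It is known
that distances in a periodic graph are governed at large scales by cycles
rather than single edges \cite{F}, and our hexagonal example is an instance of
this. For dynamical optimal transport, the need for a geometric condition on
the mesh was found in \cite{GKM}. See \cite{GMP} for the homogenization of
flow problems on graphs.

Section 2 recalls the discrete problem. Section 3 lists the assumptions,
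describes the limit and states the theorem. Section 4 proves the
$\Gamma$-convergence. Section 5, on which that proof does not depend, shows how
to check balance and why the corrections are needed.

\section{The discrete model}

\subsection{Notations}

Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded connected open set with smooth
boundary, and let $X=\Ob\times\mathbb{S}^{d-1}$. Fix $p>d$ and put $q=p/(p-1)$
and $\beta=1-d/p$. The parameter $\ep\le1$ runs through a sequence tending to
$0$, and $C$ denotes constants independent of $\ep$.

A network has a finite set of nodes $N\Ep\subset\Ob$ and a set $E\Ep$ of arcs.
The arc $(x,e)$ leads from the node $x$ to the node $x+e\ne x$. A path is a
finite, possibly empty, sequence of consecutive arcs. For $f:E\Ep\to\RR$ we
write
\[
\int f\,d\theta\Ep=\sum_{(x,e)\in E\Ep}|e|^df(x,e),\qquad
\|f\|_{\ep,p}=\Big(\int|f|^p\,d\theta\Ep\Big)^{1/p}.
\]
A function on $X$ is also regarded as a function on $E\Ep$, by evaluating it at
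$(x,e/|e|)$. The discrete and continuous gradients are
\[
D\Ep u(x,e)=\frac{u(x+e)-u(x)}{|e|},\qquad Du(x,v)=\nabla u(x)\cdot v .
\]
If $\phi\in C^1(\RR^d)$, then $\max_{E\Ep}|D\Ep\phi-D\phi|\to0$ as the arc
lengths tend to $0$.

\subsection{The dual problem}

For a metric $\xep:E\Ep\to\RR_+$, let $c\Ep_{\xep}(x,y)$ be the minimum of
$\sum|e|\,\xep(z,e)$ over the paths from $x$ to $y$, the sum running over the
arcs $(z,e)$ of the path. Extending a path by one arc, and summing along a
path, we get
\begin{equation}\label{disc}
D\Ep c\Ep_{\xep}(x,\cdot)\le\xep,\qquad
D\Ep u\le\xep\ \Longrightarrow\ u(y)-u(x)\le c\Ep_{\xep}(x,y).
\end{equation}
A mass $\gamma\Ep(x,y)\ge0$ has to travel from $x$ to $y$. We encode this
demand in the measure
$\gamma_\ep=\ep^{d/2-1}\sum\gamma\Ep(x,y)\delta_{(x,y)}$. Congestion is
described by a function $H$ on $X\times\RR_+$, the Legendre transform of a
primitive of the travel time. Set
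\[
I_0\Ep(\xep)=\int H(\cdot,\xep)\,d\theta\Ep,\qquad
I_1\Ep(\xep)=\int c\Ep_{\xep}\,d\gamma_\ep,\qquad J\Ep=I_0\Ep-I_1\Ep .
\]
The dual functional as printed in \cite[(3.9)--(3.11)]{H} is
\[
\widehat J\Ep(\xep)=I_0\Ep(\xep)-I_1\Ep(\omega\Ep\xep),\qquad
\omega\Ep(x,e)=(|e|/\ep)^{d/2-1}.
\]
It equals $J\Ep$ if $d=2$ or if all arcs have length $\ep$. We treat both
functionals.

\section{The $\Gamma$-convergence result}

\subsection{Assumptions}

\begin{hyp}\label{geo}
There is $K\ge1$ such that, for every $\ep$:
\begin{enumerate}
\item[(a)] $\ep/K\le|e|\le\ep$ for every arc;
\item[(b)] a closed ball of radius $\ep$ contains at most $K$ nodes, and every
point of $\Ob$ is within $K\ep$ of a node;
\item[(c)] for all nodes $x,y$, some path from $x$ to $y$ has at most
$K(1+|x-y|/\ep)$ arcs.
\end{enumerate}
\end{hyp}

In \cite[Assumption 2]{H} the nodes are the vertices of convex cells of volume
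at least $\ep^d/C$ which meet face to face. The vertices of each cell form a
cycle of boundedly many two-way arcs. A curve of length $L$ inside the union of
the cells therefore meets $O(1+L/\ep)$ of them, and each is crossed in
boundedly many steps. So (b) and (c) hold if the cells fill $\Omega$, as the
proof in \cite{H} takes for granted. More generally, they hold if the cells
cover $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge C\ep\}$ and each
cell meets this set.

\begin{hyp}\label{dir}
There are continuous maps $v_k:\Ob\to\mathbb{S}^{d-1}$ and
$\rho_k:\Ob\to(0,\infty)$, $1\le k\le N$, such that the $v_k(x)$ positively
span $\RR^d$ for every $x$, and
\[
\int\vp\,d\theta\Ep\to\int\vp\,d\theta
:=\sum_{k=1}^N\int_\Omega\rho_k(x)\,\vp(x,v_k(x))\,dx
\qquad\text{for all }\vp\in C(X).
\]
\end{hyp}

\begin{hyp}\label{cost}
$H$ is continuous on $X\times\RR_+$, convex and nondecreasing in its last
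variable, and $\lambda(t^p-1)\le H(x,v,t)\le\Lambda(t^p+1)$ with
$0<\lambda\le\Lambda$.
\end{hyp}

\begin{hyp}\label{dem}
The measures $\gamma_\ep$ converge weakly-$*$ to a finite measure $\gamma$ on
$\Ob\times\Ob$.
\end{hyp}

These three assumptions follow from Assumptions 3, 4, 7, 8 and 9 of \cite{H}.
We write $\|\cdot\|$ for the norm of $L^p(\theta)$ and $L^p_+(\theta)$ for its
nonnegative cone.

\begin{defi}
Functions $f\Ep$ on $E\Ep$ converge weakly to $f\in L^p(\theta)$, written
$f\Ep\wto f$, if $\|f\Ep\|_{\ep,p}$ is bounded and
$\int\vp f\Ep\,d\theta\Ep\to\int\vp f\,d\theta$ for all $\vp\in C(X)$.
\end{defi}

\begin{defi}
The networks are \emph{balanced} if $D\Ep w\Ep\wto0$ whenever the functions
$w\Ep:N\Ep\to\RR$ tend to $0$ uniformly and $\|D\Ep w\Ep\|_{\ep,p}$ is bounded.
\end{defi}

Balance passes to subsequences, since we may take $w\Ep=0$ for the other
indices. By Lemma \ref{crit}, it holds when arcs of each direction enter and
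leave the interior nodes in nearly equal amounts. This covers the cartesian and
triangular networks. It also covers every network in which the path condition
\cite[Assumption 6]{H} holds for each direction separately.

\subsection{The limit functional}

We recall the definitions of \cite{H}. For $\xi\in C(X,\RR_+)$, let
\[
\Phi_\xi(x,z)=\inf\Big\{\sum_kz_k\,\xi(x,v_k(x)):\ z_k\ge0,\
\sum_kz_kv_k(x)=z\Big\}.
\]
Let $c_\xi(x,y)$ be the infimum of $\int_0^1\Phi_\xi(\sigma,\dot\sigma)\,dt$
over absolutely continuous curves $\sigma$ from $x$ to $y$ in $\Ob$. (By linear
programming duality, $\Phi_\xi$ is upper semicontinuous, hence Borel.) For
$\xi\in L^p_+(\theta)$, let $\mathcal A(\xi)$ be the set of uniform limits of
sequences $c_{\xi_n}$ with $\xi_n\in C(X,\RR_+)$ and $\|\xi_n-\xi\|\to0$. Put
$\cb_\xi=\sup\{c:c\in\mathcal A(\xi)\}$ and
\[
I_0(\xi)=\int H(\cdot,\xi)\,d\theta,\qquad
I_1(\xi)=\int\cb_\xi\,d\gamma,\qquad J=I_0-I_1 .
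\]
By the growth of $H$, the functional $I_0$ is continuous on $L^p_+(\theta)$.

We shall describe $\cb_\xi$ by potentials. We use three textbook facts about
the domain $\Omega$. Restrictions of $C^1(\RR^d)$ functions are dense in
$W^{1,p}(\Omega)$. Functions in this space are continuous on $\Ob$ and satisfy
Morrey's inequality $|u(y)-u(x)|\le C\|\nabla u\|_{L^p}|x-y|^\beta$. Any two
points $x,y$ are joined in $\Ob$ by a curve of length at most $C|x-y|$.

The operator $D$ is bounded from $W^{1,p}(\Omega)$ to $L^p(\theta)$. Define
\begin{equation}\label{T}
S(\xi)=\{u\in W^{1,p}(\Omega):Du\le\xi\ \ \theta\text{-a.e.}\},\qquad
T_\xi(x,y)=\sup_{u\in S(\xi)}\big(u(y)-u(x)\big).
\end{equation}
Positive spanning and compactness give $\kappa>0$ such that
\begin{equation}\label{kappa}
\max_k\,z\cdot v_k(x)\ge\kappa|z|\qquad\text{for all }x\in\Ob,\ z\in\RR^d.
\end{equation}
So $u\in S(\xi)$ satisfies $\kappa|\nabla u(x)|\le\max_k\xi(x,v_k(x))$ a.e.,
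whence
\begin{equation}\label{hold}
\|\nabla u\|_{L^p}\le C\|\xi\|,\qquad |u(y)-u(x)|\le C\|\xi\|\,|x-y|^\beta .
\end{equation}
In particular $T_\xi$ is finite and continuous.

\begin{lemme}\label{approx}
Let $\xi\in L^p_+(\theta)$ and $\delta>0$. There is $\xi_\delta\in C(X,\RR_+)$
with $\|\xi_\delta-\xi\|\le\delta$ such that
\[
c_{\xi_\delta}\ge T_\xi-\delta\ \text{ on }\Ob\times\Ob,\qquad
c\Ep_{\xi_\delta}\ge T_\xi-\delta\ \text{ on }N\Ep\times N\Ep
\text{ for all small }\ep .
\]
\end{lemme}

\begin{proof}
By continuity and compactness, there are $u_1,\dots,u_m\in S(\xi)$ with
\begin{equation}\label{finite}
\max_j\big(u_j(y)-u_j(x)\big)>T_\xi(x,y)-\delta\qquad\text{on }\Ob\times\Ob .
\end{equation}
Take $\phi_j\in C^1(\RR^d)$ close to $u_j$ in $W^{1,p}(\Omega)$, take
$\zeta\in C(X,\RR_+)$ close to $\xi$ in $L^p(\theta)$, take $\tau>0$ small, and
set
\[
\xi_\delta=\tau+\max(\zeta,D\phi_1,\dots,D\phi_m).
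\]
Since $\xi=\max(\xi,Du_1,\dots,Du_m)$ $\theta$-a.e., we have
\[
|\xi_\delta-\xi|\le\tau+|\zeta-\xi|+\sum_j|D\phi_j-Du_j|
\qquad\theta\text{-a.e.}
\]
We can thus arrange that $\|\xi_\delta-\xi\|\le\delta$. As $\phi_j$ is
uniformly close to $u_j$, we can also arrange that \eqref{finite} holds for the
$\phi_j$.

Now $D\phi_j\le\xi_\delta-\tau$ on the whole of $X$. Hence
$\nabla\phi_j(x)\cdot z\le\Phi_{\xi_\delta}(x,z)$, and integration along curves
gives $\phi_j(y)-\phi_j(x)\le c_{\xi_\delta}(x,y)$. Also
$D\Ep\phi_j\le\xi_\delta$ for small $\ep$, and \eqref{disc} gives
$\phi_j(y)-\phi_j(x)\le c\Ep_{\xi_\delta}(x,y)$. Take the maximum over $j$.
\end{proof}

\begin{lemme}\label{dual}
For every $\xi\in L^p_+(\theta)$, one has $\cb_\xi=T_\xi$.
\end{lemme}

\begin{proof}
Suppose first that $\xi$ is continuous. By \eqref{kappa}, the convex hull of
the $v_k(x)$ contains the ball of radius $\kappa$ about $0$, so
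$\Phi_\xi(x,z)\le\|\xi\|_\infty|z|/\kappa$. As $c_\xi$ satisfies the triangle
inequality, $u=c_\xi(x,\cdot)$ is Lipschitz, hence differentiable a.e. At a
point $y\in\Omega$ of differentiability, Peano's theorem gives a curve with
$\sigma(0)=y$ and $\dot\sigma=v_k(\sigma)$. Then
\[
u(\sigma(t))-u(y)\le\int_0^t\xi(\sigma,v_k(\sigma))\,ds .
\]
Dividing by $t\to0^+$ gives $Du\le\xi$ at $(y,v_k(y))$. Thus
$c_\xi(x,\cdot)\in S(\xi)$, and $c_\xi(x,y)\le C\|\xi\||x-y|^\beta$ by
\eqref{hold}.

Now let $\xi\in L^p_+(\theta)$, and let $\xi_n\in C(X,\RR_+)$ tend to $\xi$ in
$L^p(\theta)$. The last bound and the triangle inequality make $(c_{\xi_n})$
bounded and equicontinuous, so it has uniform limit points. If $c$ is one, then
along a subsequence $c_{\xi_n}(x,\cdot)\to c(x,\cdot)$ weakly in $W^{1,p}$, by
\eqref{hold}. So $c(x,\cdot)\in S(\xi)$, and $c\le T_\xi$ because $c(x,x)=0$.
If the $\xi_n$ come from Lemma \ref{approx} with $\delta=1/n$, then also
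$c\ge T_\xi$.
\end{proof}

\subsection{The $\Gamma$-convergence result}

As in \cite{H}, we say that $J\Ep$ $\Gamma$-converges to $J$ if two conditions
hold for every $\xi\in L^p_+(\theta)$. The $\Gamma$-liminf inequality asks that
$\liminf J\Ep(\xep)\ge J(\xi)$ for all metrics $\xep\wto\xi$. The
$\Gamma$-limsup inequality asks that $\limsup J\Ep(\xep)\le J(\xi)$ for some
metrics $\xep\wto\xi$.

\begin{theo}\label{main}
Suppose that Assumptions \ref{geo}, \ref{dir} and \ref{cost} hold.
\begin{enumerate}
\item If the networks are balanced, then $J\Ep$ $\Gamma$-converges to $J$ for
every demand satisfying Assumption \ref{dem}.
\item Conversely, if the $\Gamma$-liminf inequality holds for every such
demand, then the networks are balanced.
\end{enumerate}
Both statements also hold for $\widehat J\Ep$ if $\omega\Ep\to1$ uniformly,
which is automatic when $d=2$.
\end{theo}

The first statement is proved in Section 4 and the converse in
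Subsection \ref{nec}.

\section{Proof of the theorem}

Both inequalities use the following diagonal argument.

\begin{lemme}\label{diag}
Let $f_n\in C(X)$ tend to $f$ in $L^p(\theta)$. For each $n$, let $P_n(\ep)$ be
a property that holds for all small $\ep$. There are integers
$n(\ep)\to\infty$ such that $f_{n(\ep)}\wto f$ and $P_{n(\ep)}(\ep)$ holds for
all small $\ep$.
\end{lemme}

\begin{proof}
Let $(\vp_i)$ be dense in $C(X)$. Choose $\ep_n\downarrow0$ such that, for
$\ep\le\ep_n$, the property $P_n(\ep)$ holds,
$\|f_n\|_{\ep,p}\le\|f_n\|+1$, and
$|\int\vp_if_n\,d\theta\Ep-\int\vp_if_n\,d\theta|\le1/n$ for $i\le n$. Take
$n(\ep)=\max\{n:\ep\le\ep_n\}$. The norm bound lets us pass from the $\vp_i$ to
all of $C(X)$.
\end{proof}

\subsection{The $\Gamma$-liminf inequality}\label{linf}

\begin{lemme}\label{compact}
Let $u\Ep:N\Ep\to\RR$ vanish at some node and satisfy $D\Ep u\Ep\le\xep$, where
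$\xep\ge0$ and $\|\xep\|_{\ep,p}\le M$. Then
$\max|u\Ep|+\|D\Ep u\Ep\|_{\ep,p}\le CM$. Moreover, along a subsequence,
$\max_{N\Ep}|u\Ep-u|\to0$ for some $u\in W^{1,p}(\Omega)$.
\end{lemme}

\begin{proof}
For $x\in\Ob$, let $h(x)$ be the sum of $\xep$ over the arcs that start within
$7K^2\ep$ of $x$. If two nodes $y,z$ lie within $2K\ep$ of $x$, Assumption
\ref{geo}(c) joins them in both directions by loop-free paths made of such
arcs. Hence
\begin{equation}\label{osc}
|u\Ep(y)-u\Ep(z)|\le\ep h(x).
\end{equation}
By Assumption \ref{geo}(a) and (b), the sum $h(x)$ has boundedly many terms. A
given arc contributes to $h(x)$ only for $x$ in a ball of radius $7K^2\ep$.
Therefore
\[
\ep^d\sup h^p+\int_\Omega h^p\,dx+\sum_{(x,e)\in E\Ep}|e|^dh(x)^p\le CM^p .
\]
As $|D\Ep u\Ep(x,e)|\le Kh(x)$ by \eqref{osc}, we get
$\|D\Ep u\Ep\|_{\ep,p}\le CM$.

For each node $y$ let $\psi_y(x)=(2K-|x-y|/\ep)_+$. Then $\sum_y\psi_y\ge1$ on
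$\Ob$. The function $U\Ep=\sum_yu\Ep(y)\psi_y/\sum_y\psi_y$ is thus Lipschitz,
and
\[
\nabla U\Ep=\frac{\sum_y(u\Ep(y)-U\Ep)\nabla\psi_y}{\sum_y\psi_y}
\qquad\text{a.e.}
\]
Since $U\Ep(x)$ is an average of values of $u\Ep$ within $2K\ep$ of $x$,
\eqref{osc} gives
\[
|\nabla U\Ep|\le Ch,\qquad
\max_{N\Ep}|U\Ep-u\Ep|\le\ep\sup h\le CM\ep^\beta .
\]
By Morrey's inequality, $U\Ep$ is bounded by $CM$ in $W^{1,p}(\Omega)$ and in
$C^{0,\beta}(\Ob)$. Ascoli's theorem concludes the proof.
\end{proof}

Let the networks be balanced, and let $\xep\wto\xi$ with $\xep\ge0$.

\medskip\noindent\textbf{Step 1: limits of potentials belong to $S(\xi)$.}
Let $u\Ep$ and $u$ be as in Lemma \ref{compact}, and work along the subsequence
that it provides. Take $\phi_n\in C^1(\RR^d)$ tending to $u$ in
$W^{1,p}(\Omega)$. Apply Lemma \ref{diag} to $f_n=D\phi_n$, with the property
$\max|D\Ep\phi_n-D\phi_n|\le1/n$. This gives $D\Ep\phi_{n(\ep)}\wto Du$. The
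functions $w\Ep=u\Ep-\phi_{n(\ep)}$ tend to $0$ uniformly on the nodes, and
$\|D\Ep w\Ep\|_{\ep,p}$ is bounded. Balance gives $D\Ep w\Ep\wto0$, so
$D\Ep u\Ep\wto Du$. Testing $D\Ep u\Ep\le\xep$ against continuous $\vp\ge0$, we
obtain $u\in S(\xi)$.

\medskip\noindent\textbf{Step 2: the shortest path term.}
Let $\delta_\ep\ge0$ be the maximum of $c\Ep_{\xep}-T_\xi$ on
$N\Ep\times N\Ep$, attained at $(x\Ep,y\Ep)$. By \eqref{disc}, Lemma
\ref{compact} and Step 1 apply to $u\Ep=c\Ep_{\xep}(x\Ep,\cdot)$. Every
subsequence therefore has a further subsequence, and a limit $u\in S(\xi)$,
for which
\[
c\Ep_{\xep}(x\Ep,y\Ep)=u(y\Ep)-u(x\Ep)+o(1)\le T_\xi(x\Ep,y\Ep)+o(1).
\]
So $\delta_\ep\to0$. Since $T_\xi=\cb_\xi$ is continuous,
\begin{equation}\label{upper}
I_1\Ep(\xep)\le\int(T_\xi+\delta_\ep)\,d\gamma_\ep\to I_1(\xi).
\end{equation}

\medskip\noindent\textbf{Step 3: the local term.}
The function $G(x,v,m)=\sup_{t\ge0}(mt-H(x,v,t))$ is continuous on
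$X\times\RR_+$, and $|G|\le C(1+m^q)$. For $m\in C(X,\RR_+)$,
\[
\liminf I_0\Ep(\xep)\ge\lim\int\big(m\xep-G(\cdot,m)\big)\,d\theta\Ep
=\int\big(m\xi-G(\cdot,m)\big)\,d\theta .
\]
The right-hand side is continuous in $m\in L^q_+(\theta)$, so the bound extends
to all such $m$. Take for $m$ the right derivative of $H(x,v,\cdot)$ at
$\xi(x,v)$. By convexity and growth, $0\le m\le C(1+\xi^{p-1})$, so
$m\in L^q_+(\theta)$, and $m\xi-G(\cdot,m)=H(\cdot,\xi)$. Thus
$\liminf I_0\Ep(\xep)\ge I_0(\xi)$. With \eqref{upper}, this is the
$\Gamma$-liminf inequality.

\subsection{The $\Gamma$-limsup inequality}\label{lsup}

Let $\xi\in L^p_+(\theta)$, and let $\xi_n$ be given by Lemma \ref{approx} with
$\delta=1/n$. For fixed $n$ and all small $\ep$,
\[
c\Ep_{\xi_n}\ge T_\xi-\tfrac1n,\qquad I_0\Ep(\xi_n)\le I_0(\xi_n)+\tfrac1n .
\]
Lemma \ref{diag} provides $n=n(\ep)\to\infty$ such that these inequalities hold
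and $\xep:=\xi_{n(\ep)}\wto\xi$. Then
\[
J\Ep(\xep)\le I_0(\xi_n)+\tfrac1n-\int\big(T_\xi-\tfrac1n\big)\,d\gamma_\ep
\to J(\xi).
\]
This proves the first statement of Theorem \ref{main}.

Finally, for any metrics with $\|\xep\|_{\ep,p}$ bounded, $I_1\Ep(\xep)$ is
bounded by Lemma \ref{compact}, and
\[
0\le\widehat J\Ep(\xep)-J\Ep(\xep)\le(1-\min\omega\Ep)\,I_1\Ep(\xep).
\]
If $\omega\Ep\to1$ uniformly, each of the two $\Gamma$-inequalities therefore
holds for $\widehat J\Ep$ exactly when it holds for $J\Ep$. \qed

\section{The role of the assumptions}

\subsection{A criterion for balance}

For a set of arcs $F$ and a node $y$, let $\dv F(y)$ be the sum of $|e|^{d-1}$
over the arcs of $F$ leaving $y$, minus the same sum over those entering $y$.
Suppose, as in \cite[Assumption 5]{H}, that $E\Ep$ is partitioned into classes
$E\Ep_k$, and that the part of $\theta\Ep$ carried by $E\Ep_k$ converges to the
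$k$-th term of $\theta$.

\begin{lemme}\label{crit}
If $\sum_{y\in N\Ep\cap Q}|\dv E\Ep_k(y)|$ is bounded for every $k$ and every
compact $Q\subset\Omega$, then the networks are balanced.
\end{lemme}

\begin{proof}
Let $w\Ep\to0$ uniformly, with $\|D\Ep w\Ep\|_{\ep,p}\le M$. For
$\psi\in C^1_c(\Omega)$, summation by parts gives
\begin{equation}\label{parts}
\sum_{(x,e)\in F}|e|^d\psi(x)D\Ep w\Ep
=-\sum_{y\in N\Ep}\psi\,w\Ep\dv F
-\sum_{(x,e)\in F}|e|^dw\Ep(x+e)D\Ep\psi .
\end{equation}
For $F=E\Ep_k$ the right-hand side is $O(\max|w\Ep|)$. By H\"older's
inequality, replacing $\psi$ by $\vp\in C(X)$ changes the left-hand side by at
most
\[
M\Big(\int_\Omega\rho_k\,|\vp(x,v_k(x))-\psi(x)|^q\,dx\Big)^{1/q}+o(1).
\]
The integral is arbitrarily small for a suitable $\psi$. Now sum over $k$.
\end{proof}

Suppose that each $E\Ep_k$ is a union of disjoint paths whose ends tend to
$\partial\Omega$, and that $|e|^{d-1}$ changes by $O(\ep^d)$ from one arc to
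the next. This is \cite[Assumption 6]{H}, imposed on each class. Then
$\dv E\Ep_k=O(\ep^d)$ on compact sets, and the lemma applies.

\subsection{Balance is necessary}\label{nec}

We need two observations. First, a family $f\Ep$ bounded for
$\|\cdot\|_{\ep,p}$ has a weakly convergent subsequence. Indeed, by H\"older's
inequality, any weak-$*$ limit of the measures $f\Ep\theta\Ep$ is a bounded
functional on $L^q(\theta)$.

Second, if $u(y)-u(x)\le T_\xi(x,y)$ for all $x,y$, then $u\in S(\xi)$. Indeed,
$S(\xi)$ is stable under adding constants and under finite maxima and minima.
By \eqref{hold} it is equicontinuous and closed under pointwise limits, so it
is stable under all finite-valued suprema and infima. It thus contains each
$T_\xi(x,\cdot)$, and then $u=\inf_x(u(x)+T_\xi(x,\cdot))$.

\begin{proof}[Proof of the second statement of Theorem \ref{main}]
Let $w\Ep\to0$ uniformly, with $\|D\Ep w\Ep\|_{\ep,p}\le M$, and let
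$D\Ep w\Ep\wto\eta$ along a subsequence. We must show that $\eta=0$. Fix a unit
vector $z$ and $r>0$, and put
\[
u(x)=2r\,z\cdot x,\qquad \xep=(D\Ep u+D\Ep w\Ep)_+ .
\]
Along a further subsequence, $\xep\wto\xi$ for some $\xi\in L^p_+(\theta)$. The
$\Gamma$-liminf inequality holds along this subsequence, because Lemma
\ref{diag} supplies metrics for the missing indices.

Take nodes $x\Ep\to x$ and $y\Ep\to y$, and the demand
$\gamma_\ep=t\delta_{(x\Ep,y\Ep)}$. By \eqref{disc} applied to $u+w\Ep$,
\[
I_0(\xi)-t\,T_\xi(x,y)\le\liminf J\Ep(\xep)
\le\sup_\ep I_0\Ep(\xep)-t\,\big(u(y)-u(x)\big).
\]
Letting $t\to\infty$ gives $u(y)-u(x)\le T_\xi(x,y)$. Hence $Du\le\xi$.

Let $\vp\ge0$ be continuous and supported in $\{v\cdot z\ge1/2\}$. On this set
$D\Ep u\ge r$, so $\xep\le D\Ep u+D\Ep w\Ep+r^{1-p}|D\Ep w\Ep|^p$. In the
limit,
\[
0\le\int\vp\,(\xi-Du)\,d\theta
\le\int\vp\eta\,d\theta+r^{1-p}M^p\|\vp\|_\infty .
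\]
Let $r\to\infty$, and repeat the argument with $-w\Ep$. We find
$\int\vp\eta\,d\theta=0$. As $z$ varies, these functions $\vp$ span $C(X)$, so
$\eta=0$.
\end{proof}

\subsection{The hexagonal network}

Let $\Omega$ be the unit disc. In a tiling by regular hexagons of side $\ep$,
keep the cells that meet the concentric disc of radius $1-3\ep$, and orient
each side both ways. This is the hexagonal example of \cite[Section 3.1]{H},
and it satisfies Assumptions \ref{geo} and \ref{dir}. After a rotation, the
directions are $v_k=e^{i\pi(k-1)/3}$, $1\le k\le6$, with equal constant
densities. The nodes form two classes $A$ and $B$. Arcs with $k$ odd lead from
$A$ to $B$, and arcs with $k$ even lead from $B$ to $A$.

\begin{prop}
The conclusion of \cite[Theorem 3.1]{H} fails for this network.
\end{prop}

\begin{proof}
Take $\xep=1$ and $\gamma_\ep=\delta_{(x\Ep,y\Ep)}$, where $x\Ep\to x=0$ and
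$y\Ep\to y=v_1/2$. Every $u\in S(1)$ has $\partial_1u\le1$, so
$\cb_1(x,y)\le1/2$. On the other hand, odd and even arcs alternate along a
path. In the direction $v_1$, an odd arc advances by at most $\ep$ and an even
arc by at most $\ep/2$. A path of $n$ arcs thus advances by at most
$(3n+1)\ep/4$, and $\liminf c\Ep_1(x\Ep,y\Ep)\ge2/3$. Therefore
\[
\limsup J\Ep(1)\le I_0(1)-\tfrac23<I_0(1)-\tfrac12\le J(1).\qedhere
\]
\end{proof}

The obstruction is the function $\ep\mathbf 1_B$. It tends to $0$, but its
discrete gradient is $s(v)$, where $s(e^{i\vartheta})=\cos3\vartheta$ equals
$1$ on odd directions and $-1$ on even ones. Allowing for it gives the true
limit. Let $\widetilde S(\xi)$ be the set of $u\in W^{1,p}(\Omega)$ such that
$Du+\chi s\le\xi$ $\theta$-a.e.\ for some $\chi\in L^p(\Omega)$. Define
$\widetilde T_\xi$ from $\widetilde S(\xi)$ as in \eqref{T}.

\begin{prop}
For the hexagonal network, under Assumptions \ref{cost} and \ref{dem}, $J\Ep$
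$\Gamma$-converges to $I_0(\xi)-\int\widetilde T_\xi\,d\gamma$.
\end{prop}

\begin{proof}
Adding the constraints for $v_k$ and $v_{k+1}$ eliminates $\chi$. The vectors
$v_k+v_{k+1}$ positively span the plane, so \eqref{hold} holds on
$\widetilde S(\xi)$ and $\widetilde T_\xi$ is continuous.

In Step 1 of Subsection \ref{linf}, extract a weak limit $\eta$ of
$D\Ep w\Ep$. For $k$ odd and $l$ even, $F=E\Ep_k\cup E\Ep_l$ has zero
divergence away from the boundary. So \eqref{parts} gives
$\eta(x,v_k)+\eta(x,v_l)=0$ a.e., that is, $\eta=\chi s$ with
$\chi\in L^p(\Omega)$. Hence $u\in\widetilde S(\xi)$, and Steps 2 and 3 apply
with $\widetilde T_\xi$.

In the proof of Lemma \ref{approx}, take $u_j\in\widetilde S(\xi)$ and
approximate the associated $\chi_j$ in $L^p$ by $\chi_j'\in C(\Ob)$. Replace
$D\phi_j$ by $D\phi_j+\chi_j's$ in the definition of $\xi_\delta$. The discrete
gradient of $\phi_j+\ep\chi_j'\mathbf 1_B$ differs from $D\phi_j+\chi_j's$ by
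$o(1)$, uniformly. Applying \eqref{disc} to these potentials gives
$c\Ep_{\xi_\delta}\ge\widetilde T_\xi-\delta$ for small $\ep$, and Subsection
\ref{lsup} applies with $\widetilde T_\xi$.
\end{proof}

\subsection{The boundary and the lengths of the arcs}

Both examples below are balanced, by Lemma \ref{crit}.

\medskip\noindent\textbf{Cells that merely exhaust $\Omega$ are not enough.}
In the unit disc, keep the cells of the square grid that meet the disc of
radius $1-\sqrt\ep$. In the remaining annulus, add a corridor one cell wide,
with ends at distance about $1$, which touches the rest of the network at one
end only. Let $\xep=t$ on its $O(1/\ep)$ arcs and $\xep=1$ elsewhere. Then
$\xep\wto1$ and $I_0\Ep(\xep)\to I_0(1)$, while going from the center to the
far end costs at least $t/2$. For a unit demand between these two points and
$t$ large, the $\Gamma$-liminf inequality fails.

\medskip\noindent\textbf{For $\widehat J\Ep$, the condition on $\omega\Ep$
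cannot be dropped.}
In a ball of $\RR^3$, take the rectangular grid with steps $\ep,\ep/2,\ep/2$.
Here $\omega\Ep$ is the restriction of a fixed continuous function $\omega$ of
the direction, equal to $2^{-1/2}$ on the short arcs. Let
$\gamma=\delta_{(x,y)}$, with $y-x\ne0$ parallel to the second axis. If
$\xep\wto1$, then $\omega\Ep\xep\wto\omega$. So \eqref{upper} and Step 3 give
\[
\liminf\widehat J\Ep(\xep)\ge I_0(1)-2^{-1/2}|y-x|>I_0(1)-|y-x|=J(1),
\]
and the $\Gamma$-limsup inequality fails for $\widehat J\Ep$. Theorem
\ref{main} still applies to $J\Ep$ on this grid.

\end{document}
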